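# Convexificators and strong Kuhn–Tucker conditions for typical Lipschitz problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiobjective programming; Convexificator; Constraint qualification; Baire category; Dense forest

**Abstract.** We ask how much convexificators can sharpen the strong Kuhn–Tucker conditions for $m$ Lipschitz objectives on $\mathbb R^\ell$ that are typical in the sense of Baire category, for locally uniform convergence. If the gradients are confined to prescribed convex bodies and $m\le\ell$, nothing is gained: at every unconstrained locally weakly efficient point, the convex hull of every bounded upper semi-regular convexificator contains the Clarke subdifferential. For $1$-Lipschitz objectives and $m=\ell+1$, we determine exactly which tuples of these convexificators occur at such points. We then consider typical feasible problems with $1$-Lipschitz data, $m\ge2$, and a convex set constraint with nonempty interior. For these, the Mangasarian–Fromovitz qualification of Golestani and Nobakhtian can be met at some solution if and only if $m=\ell+1$. When it is met, the multipliers can be chosen independently of the convexificators, and no convex hulls are needed for convexificators inside the unit ball.

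## 1. Introduction

A Kuhn–Tucker condition for a multiobjective problem is called strong when every objective receives a positive multiplier. Maeda [1] proved such conditions for differentiable data. Weakest qualifications for smooth multiobjective problems were later studied in [2,3].

For Lipschitz data, the gradients have to be replaced by sets, and smaller sets give more informative conditions. This is the appeal of convexificators [4,5]. Li and Zhang [6] used them to derive strong conditions under convexity assumptions on the directional derivatives. Golestani and Nobakhtian [7] dispensed with those assumptions. Their theorem holds for arbitrary bounded upper semi-regular convexificators under a Mangasarian–Fromovitz qualification (CQ1). They also gave two examples, on the roles of the convex hulls and of semi-regularity.

Typical Lipschitz functions are a natural test of this approach. Their Clarke subdifferential is as large as possible at every point [8,9]. By Rademacher's theorem, however, they have one-point convexificators almost everywhere. The gain therefore seems enormous, but a necessary condition is applied at solutions, and these may be exceptional points.

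The closest results known to us are those of Preiss and Tišer [10], Dymond and Maleva [11,12] and Merlo [13]. In particular, a typical Lipschitz map is extremely non-differentiable at residually many points of a given set, and at all points of a given purely unrectifiable $F_\sigma$ set [12]. In these theorems the set is fixed before the map. They do not apply to the efficient set, which moves whenever the map is perturbed.

Here we obtain lower bounds for all bounded upper semi-regular convexificators at **all** locally weakly efficient points of a typical map $f:\mathbb R^\ell\to\mathbb R^m$.

- If $m\le\ell$ and the gradients are confined to arbitrary convex bodies, no such convexificator improves on the Clarke subdifferential (Theorem 1).
- If $m\ge\ell+1$ and the objectives are $1$-Lipschitz, the convex hulls for at least $\ell+1$ objectives must contain unit vectors, one each, that satisfy the Fritz John equation. These vectors do not depend on the convexificators (Theorem 2).
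- For $m=\ell+1$ the latter bound is exact, since every such system of unit vectors is the Jacobian of the same typical $f$ at some locally efficient point (Theorem 3).

For typical $1$-Lipschitz data with $m\ge2$, it follows that the theorem of [7] applies only when $m=\ell+1$. In that case it applies at points where the Clarke, Michel–Penot and Mordukhovich subdifferentials all violate (CQ1). These statements concern Baire category and say nothing about smooth or semialgebraic data.

The lower bounds come from extending a map, by McShane's formula [14], from a dense forest. This is a discrete set that comes close to every long segment [15,16]. Minima of cones are also used in [11], and radial gluing in [12]. The constructions use a further idea found in [10,11,13]: uniform closeness to a function of maximal slope forces closeness of the derivatives on a large set.

Section 2 collects definitions and constructs the forest. Section 3 proves the bounds and their sharpness. Section 4 applies them to the strong Kuhn–Tucker conditions.

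## 2. Preliminaries

The Euclidean norm of $\mathbb R^\ell$ is $|\cdot|$, its closed unit ball is $B$, and its standard basis is $e_1,\dots,e_\ell$. On $\mathbb R^m$ we use the maximum norm $\|\cdot\|$ and the componentwise relations $\leqq$ and $<$. Put $\mathbf 1=(1,\dots,1)$ and $I=\{1,\dots,m\}$. For a map $f$ on $\mathbb R^\ell$ and $t>0$, write
$$f_{x,t}(v)=\frac{f(x+tv)-f(x)}{t},\qquad \|f\|_B=\max_{v\in B}\|f(v)\|.$$

For a Lipschitz function $\varphi$, the Dini derivatives $\varphi^+(x;v)$ and $\varphi^-(x;v)$ are the upper and lower limits of $\varphi_{x,t}(v)$ as $t\downarrow0$. A closed set $\partial^*\varphi(x)$ is an *upper semi-regular convexificator* if
$$\varphi^+(x;v)\le\sup_{\xi\in\partial^*\varphi(x)}\langle\xi,v\rangle\quad\text{for all }v.$$
It is an *upper convexificator* if this holds with $\varphi^-$ in place of $\varphi^+$. We call a bounded upper semi-regular convexificator *admissible*.

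The Michel–Penot subdifferential $\partial^\diamond\varphi(x)$ has the support function
$$v\mapsto\sup_w\ \limsup_{t\downarrow0}\ \big(\varphi_{x,t}(w+v)-\varphi_{x,t}(w)\big).$$
It lies in the Clarke subdifferential $\partial_C\varphi(x)$, which is the convex hull of the Mordukhovich subdifferential. All three are admissible.

Let $f:\mathbb R^\ell\to\mathbb R^m$ and $g:\mathbb R^\ell\to\mathbb R^n$ be Lipschitz and let $Q$ be convex. The problem studied in [7] is
$$(\mathbf P)\qquad \min f(x)\quad\text{s.t.}\quad g(x)\leqq0,\quad x\in Q.$$
By a *solution* we mean a locally weakly efficient point, that is, a feasible $x$ such that no nearby feasible $y$ has $f(y)<f(x)$. The set of solutions of the unconstrained problem is $E(f)$. A point $x\in E(f)$ is *strict* if $\max_i(f_i(y)-f_i(x))>0$ for all $y\ne x$ near $x$.

Let $T(Q,x)$ and $N(Q,x)$ be the tangent and normal cones. The qualification of [7] is as follows.

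**(CQ1)** For each $i\in I$ there is $v\in T(Q,x)$ such that $\langle\xi,v\rangle<0$ whenever $\xi\in\partial^*f_k(x)$ with $k\ne i$, or $\xi\in\partial^*g_j(x)$ with $g_j(x)=0$.

**Theorem A** ([7, Theorem 1]). *If (CQ1) holds at a solution $x$ for admissible convexificators, then there are $\lambda>0$ and $\mu\geqq0$ such that*
$$0\in\sum_i\lambda_i\operatorname{co}\partial^*f_i(x)+\sum_j\mu_j\operatorname{co}\partial^*g_j(x)+N(Q,x),\qquad \mu_jg_j(x)=0\ \text{ for all }j.\tag{1}$$

Let $D_1,\dots,D_m\subset\mathbb R^\ell$ be compact convex sets with nonempty interiors and support functions $\sigma_i$. Fix $M\ge1$ with $D_i\subset MB$ for all $i$. Define
$$X(D)=\{f:\ f_i(y)-f_i(x)\le\sigma_i(y-x)\ \text{ for all }x,y,i\}.$$
These are the Lipschitz maps with $\partial_Cf_i(x)\subset D_i$ everywhere. When every $D_i$ equals $B$, we write $\mathcal L_m$ for $X(D)$.

With locally uniform convergence, $X(D)$ is completely metrizable. A property is *typical* if it holds on a countable intersection of dense open sets.

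A map $u$ has *margin* $\eta\in(0,1]$ if $u_i(y)-u_i(x)\le\sigma_i(y-x)-\eta|y-x|$ for all $x,y,i$. Smooth maps with a margin are dense in $X(D)$. Indeed, one can mollify and then take a convex combination with a linear map whose $i$th row lies in $\operatorname{int}D_i$.

The next lemma is a weak form of the existence of uniformly discrete dense forests, due to Solomon and Weiss [16]. We give an elementary proof. The use of several lattices goes back to a construction of Peres reported in [15].

**Lemma 1.** *For every $c\in(0,1)$ there are $L>0$ and $Y\subset\mathbb R^\ell$ such that distinct points of $Y$ are at distance at least $1$, and every segment of length $L$ comes within distance $c$ of $Y$.*

**Proof.** Choose lattices $\Lambda_1,\dots,\Lambda_\ell$ such that any nonzero vectors $\xi_j$ of the dual lattices $\Lambda_j^*$, one from each, are linearly independent. To see that this is possible, write $\Lambda_j^*=T_j\mathbb Z^\ell$. The condition excludes only the zeros of countably many nonzero polynomials in $T_1,\dots,T_\ell$. After a dilation, each $\Lambda_j$ has minimal distance at least $1$.

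For a unit vector $w$, there is $j$ such that no nonzero vector of $\Lambda_j^*$ is orthogonal to $w$. By Kronecker's theorem, some segment $[0,l_w]w$ is $c/2$-dense in $\mathbb R^\ell/\Lambda_j$. Then $[0,l_w]w'$ is $c$-dense for all $w'$ near $w$. By compactness of the sphere there is $L_0$ with the following property: each direction has an index $j$ such that all segments of length $L_0$ in that direction come within $c$ of $\Lambda_j$.

The function $\operatorname{dist}(\cdot,\mathbb Z^\ell)$ is constant on no segment. By periodicity and compactness, its oscillation on every unit segment is at least some $\omega>0$. Put
$$H=L_0+4,\qquad L=(\ell+1)H/\omega,\qquad \psi=\operatorname{dist}(\cdot,L\mathbb Z^\ell).$$
With $j(k)\equiv k\pmod\ell$, define
$$Y=\bigcup_{k\ge0}\{y\in\Lambda_{j(k)}:\ kH+1\le\psi(y)\le(k+1)H-1\}.$$
Since $\psi$ is $1$-Lipschitz, $Y$ has the required separation.

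Take a segment of length $L$, and let $j$ be the index of its direction. On this segment $\psi$ oscillates by at least $(\ell+1)H$. Hence it crosses a whole interval $[kH,(k+1)H]$ with $j(k)=j$. Choose a point of this crossing where $\psi=(k+\frac12)H$. The subsegment of length $L_0$ centred there comes within $c$ of some $y\in\Lambda_j$. Since $|\psi(y)-(k+\frac12)H|\le L_0/2+1=H/2-1$, we have $y\in Y$. □

## 3. Convexificators at efficient points

Both lower bounds follow from one principle, for which we need some terminology.

**Definition 1.** A *pattern* is a family $q=(q_i)_{i\in I'}$ of sublinear functions $q_i\le\sigma_i$, where $\emptyset\ne I'\subset I$. A map $h$ is *$\varepsilon$-above* a set $\mathcal P$ of patterns if there is $q\in\mathcal P$ with $h_i>q_i-\varepsilon$ on $B$ for all $i\in I'$. A *blow-up* of $u$ is a locally uniform limit of maps $u_{x_\nu,r_\nu}$, where $(x_\nu)$ is bounded and $r_\nu\downarrow0$.

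**Proposition 1.** *Let $\mathcal P$ be a nonempty set of patterns, closed under uniform convergence on $B$ with $I'$ fixed. Suppose that for each $\varepsilon>0$ there is a dense set of maps $u\in X(D)$, each with a margin, such that every blow-up $h$ of $u$ satisfies one of the following:*

(a) *$h\leqq0$ on some half-line;*

(b) *$h_{0,T}$ is $\varepsilon$-above $\mathcal P$ for all large $T$.*

*Then for a typical $f\in X(D)$ and every $x\in E(f)$ there is $q\in\mathcal P$ with $f_i^+(x;\cdot)\ge q_i$ for all $i\in I'$.*

**Proof.** Let $W_k(f)$ be the set of $x\in kB$ for which no $y$ satisfies both $|y-x|<1/k$ and $f(y)<f(x)$. Let $O_k$ be the set of $f$ such that for every $x\in W_k(f)$, some $f_{x,t}$ with $t<1/k$ is $1/k$-above $\mathcal P$.

The relation $x\in W_k(f)$ is closed in $(f,x)$, the requirement on $f_{x,t}$ is open in $(f,x)$, and $kB$ is compact. Thus $O_k$ is open.

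Suppose $f\in\bigcap_kO_k$ and $x\in E(f)$. Then $x\in W_k(f)$ for all large $k$, which gives scales $t_k\to0$ and patterns $q^k$. The functions in a pattern are $M$-Lipschitz, so a subsequence of $(q^k)$ has a fixed index set and converges. Its limit is the required $q$. It remains to prove that $O_k$ is dense.

Take $u$ from the hypothesis with $\varepsilon=1/(2k)$, and let $\eta$ be its margin. Choose $c>0$ with $32M^3c/\eta^2<1/k$, and take $Y$ and $L$ from Lemma 1. For $r>0$ define
$$u^r_i(x)=\min_{y\in rY}\big(u_i(y)+\sigma_i(x-y)\big).$$
The term indexed by $y$ lies between $u_i(x)+\eta|x-y|$ and $u_i(x)+2M|x-y|$. Hence the minimum is attained, and
$$\eta\operatorname{dist}(x,rY)\le u_i^r(x)-u_i(x)\le2M\operatorname{dist}(x,rY)\le2M(L+1)r.\tag{2}$$
Subadditivity of $\sigma_i$ gives $u^r\in X(D)$.

Put $t=\eta r/(8M)$. Suppose $y\in rY$ and $|x-y|\le2t$. The term indexed by $y$ is then at most $u_i(x)+\eta r/2$. Every other term is at least this large, because the other points of $rY$ are at distance at least $r/2$ from $x$. Therefore
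$$u_i^r(x)=u_i(y)+\sigma_i(x-y)\qquad(y\in rY,\ |x-y|\le2t).\tag{3}$$

By (2), it suffices to show that $u^r\in O_k$ for small $r$. Otherwise there are $r_\nu\downarrow0$ and points $x_\nu\in W_k(u^{r_\nu})$ at which the defining requirement of $O_k$ fails. Passing to a subsequence, we may assume that $u_{x_\nu,r_\nu}$ converges to a blow-up $h$.

Suppose $h$ satisfies (b), and fix $T>8kM(L+1)$ for which $h_{0,T}$ is $1/(2k)$-above $\mathcal P$. By (2), the map $(u^{r_\nu})_{x_\nu,Tr_\nu}$ is within $1/(4k)$ of $u_{x_\nu,Tr_\nu}$, which tends to $h_{0,T}$ on $B$. It is therefore $1/k$-above $\mathcal P$ for large $\nu$, a contradiction.

Suppose $h$ satisfies (a), and choose a segment $S$ of length $L$ on which $h\leqq0$. Fix a large $\nu$ and drop it from the notation. Then $u\leqq u(x)+Mcr\mathbf 1$ on $x+rS$. Lemma 1 gives $y\in rY$ within $cr$ of this segment. Thus $|y-x|<1/k$ and
$$u^r(y)=u(y)\leqq u(x)+2Mcr\mathbf 1.$$
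Since $x\in W_k(u^r)$, some $i$ has $u_i^r(x)\le u_i^r(y)$. By (2), it follows that $\operatorname{dist}(x,rY)\le2Mcr/\eta$.

Let $y'\in rY$ be nearest to $x$ and put $b=(x-y')/t$. Then $|b|\le16M^2c/\eta^2<1/(2Mk)$. By (3), for every $i$ and every $v\in B$,
$$(u_i^r)_{x,t}(v)=\sigma_i(b+v)-\sigma_i(b)\ge\sigma_i(v)-2M|b|>\sigma_i(v)-1/k.$$
Every pattern satisfies $q_i\le\sigma_i$, so $(u^r)_{x,t}$ is $1/k$-above $\mathcal P$. This is again a contradiction. □

Our first lower bound is the largest one possible.

**Theorem 1.** *Let $m\le\ell$. For a typical $f\in X(D)$,*
$$f_i^+(x;v)=\sigma_i(v)\qquad\text{for all }x\in E(f),\ v\in\mathbb R^\ell,\ i\in I.$$
*Consequently, every admissible convexificator at every $x\in E(f)$ satisfies*
$$\operatorname{co}\partial^*f_i(x)\supset D_i=\partial_Cf_i(x).$$

**Proof.** The blow-ups of a smooth map are linear maps $A:\mathbb R^\ell\to\mathbb R^m$. Since $m\le\ell$, such a map either has a nontrivial kernel or is invertible. In both cases $Aw\leqq0$ for some $w\ne0$.

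Proposition 1, with the single pattern $(\sigma_i)_{i\in I}$, gives $f_i^+(x;\cdot)\ge\sigma_i$. The opposite inequality holds throughout $X(D)$. Comparing support functions gives the inclusion. Applied to $\partial_Cf_i(x)\subset D_i$, the inclusion gives the equality. □

The theorem is not vacuous. Suppose $0\in\operatorname{int}\sum_i\lambda_iD_i$ for some $\lambda\geqq0$, as is the case in $\mathcal L_m$. By (3), the function $\langle\lambda,u^r\rangle$ has a strict local minimum at each point of $rY$. Small perturbations retain a local minimum nearby. Hence $E(f)$ is dense for a typical $f$.

Theorem 1 also covers solutions $x\in\operatorname{int}Q$ of a typical constrained problem, provided at most $\ell-m$ constraints are active. One simply treats the active constraints as further objectives.

**Example 1.** Let $m=2$, $D_1=2e_1+B$ and $D_2=-2e_1+B$, with no constraints. Then (CQ1) holds everywhere for the Clarke subdifferentials.

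If $\ell=1$, every point is efficient. At almost every point the derivatives are admissible convexificators, and they determine $\lambda_1/\lambda_2$ uniquely.

If $\ell\ge2$ and $f$ is typical, then at every solution and for every admissible choice, (1) holds for all ratios $\lambda_1/\lambda_2\in[1/3,3]$.

From now on $D_i=B$ for all $i$. When $m>\ell$, a linear map need not satisfy (a), so we replace smooth functions by terraced ones. Let $\Psi$ consist of the four functions $0$, $s$, $\max(s,0)$ and $-|s|$ of $s\in\mathbb R$.

**Lemma 2.** *Let $0<\eta<1/4$, and let $u\in C_c^\infty(\mathbb R^\ell)$ have Lipschitz constant less than $1-2\eta$. Then $u$ is a uniform limit of $(1-\eta)$-Lipschitz functions that are locally of the form $\mathrm{const}+\psi\circ\varphi$, where $\psi\in\Psi$, $\varphi$ is smooth and $1-3\eta<|\nabla\varphi|<1-\eta$.*

**Proof.** The critical values of $u$ form a compact set containing $0$, which is null by Sard's theorem. Given $\varepsilon>0$, choose a finite union $V\subset[\min u,\max u]$ of closed intervals of regular values that omits measure less than $\varepsilon$. Then $u^{-1}(V)$ is compact.

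On $\{\nabla u\ne0\}$ put $\rho=(1-2\eta)/|\nabla u|$, and choose $\alpha>0$ with $1+2\alpha<\inf\rho$. Let $\chi$ be the continuous function that vanishes on $(-\infty,0]$, has slope $1$ on $[0,1+\alpha]$, has slope $-1$ on $[1+\alpha,1+2\alpha]$, and equals $1$ afterwards.

For small $\delta>0$, let $c_j$ run through the multiples of $\delta$ with $[c_j,c_j+\delta]\subset V$. Put $\varphi_j=\rho\,(u-c_j)$ and
$$w_j=\begin{cases}0&\text{where }u<c_j,\\ \delta\chi(\varphi_j/\delta)&\text{where }c_j\le u\le c_j+\delta,\\ \delta&\text{where }u>c_j+\delta.\end{cases}$$
The function $\tilde u=\min u+\sum_jw_j$ satisfies $|\tilde u-u|\le\varepsilon+O(\delta)$.

By the choice of $\alpha$, the function $w_j$ is constant near each point where $u=c_j+\delta$. So at any point, at most one $w_j$ fails to be locally constant, and that one equals $\delta\chi(\varphi_j/\delta)$ nearby. Where $c_j\le u\le c_j+\delta$, the gradient
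$$\nabla\varphi_j=\rho\nabla u+(u-c_j)\nabla\rho$$
has norm $1-2\eta+O(\delta)$, uniformly in $j$. The pieces and corners of $\chi$ now give the stated local forms, with $\varphi=\pm\varphi_j+\mathrm{const}$. The Lipschitz bound follows from these local forms. □

**Theorem 2.** *Let $m\ge\ell+1$. For a typical $f\in\mathcal L_m$ and every $x\in E(f)$, there are a set $I'\subset I$ of at least $\ell+1$ indices and unit vectors $a_i$, $i\in I'$, such that*
$$0\in\operatorname{co}\{a_i:i\in I'\}\qquad\text{and}\qquad f_i^+(x;\cdot)\ge\langle a_i,\cdot\rangle\quad(i\in I').$$
*In particular, $a_i\in\operatorname{co}\partial^*f_i(x)$ for every admissible convexificator and every $i\in I'$.*

**Proof.** Let $\mathcal P$ consist of the patterns $(\langle a_i,\cdot\rangle)_{i\in I'}$ with $|I'|\ge\ell+1$, $|a_i|=1$ and $0\in\operatorname{co}\{a_i\}$. This set is nonempty and closed.

By truncation, mollification and scaling, maps whose components belong to $C_c^\infty$ and have Lipschitz constant less than $1$ are dense in $\mathcal L_m$. Hence, given $\varepsilon>0$, so are the maps $u$ whose components have the form in Lemma 2 for some $\eta<\varepsilon/3$. Such a map has margin $\eta$.

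Let $h$ be a blow-up of $u$ along $(x_\nu,r_\nu)$. Pass to a subsequence on which $x_\nu$ converges. In the local form of $u_i$ at the limit point, we may also assume that $\varphi(x_\nu)/r_\nu$ converges in $[-\infty,\infty]$. We obtain
$$h_i(v)=\psi_i(s_i+\langle b_i,v\rangle)-\psi_i(s_i),\qquad\psi_i\in\Psi,\quad s_i\in\mathbb R,\quad1-3\eta\le|b_i|\le1.$$
An infinite limit gives a zero or linear $h_i$, which is also of this form. Let $I'$ be the set of $i$ for which $\psi_i(s)$ is $s$ or $\max(s,0)$.

Suppose some $w\ne0$ satisfies $\langle b_i,w\rangle\le0$ for all $i\in I'$. For these indices, $h_i(\tau w)\le0$ whenever $\tau\ge0$. For each other index, $h_i(\tau w)$ either vanishes identically or tends to $-\infty$ as $\tau\to\infty$. Thus (a) holds.

Otherwise $0\in\operatorname{int}\operatorname{co}\{b_i:i\in I'\}$. Then $|I'|\ge\ell+1$, and the vectors $a_i=b_i/|b_i|$ define a member of $\mathcal P$. For $i\in I'$ and $v\in B$,
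$$h_i(Tv)/T\ge\langle a_i,v\rangle-3\eta-|s_i|/T.$$
Thus (b) holds, and Proposition 1 applies. □

We turn to sharpness. Let $\mathcal U$ be the set of $m\times\ell$ matrices whose rows $a_i$ are unit vectors, and put
$$\kappa(A)=\min_{|v|=1}\max_i\langle a_i,v\rangle.$$
Thus $\kappa(A)>0$ exactly when $0\in\operatorname{int}\operatorname{co}\{a_i\}$.

**Lemma 3.** *For each $\theta\in(0,1/4)$ there is $\gamma(\theta)>0$ with the following property. If $u\in\mathcal L_m$, $A\in\mathcal U$ and $\|u_{z,r}-A\|_B<\gamma(\theta)$, then there is $y$ with $|y-z|<\theta r$ and*
$$\|u(y+v)-u(y)-Av\|\le\theta|v|\qquad(|v|\le r/2).$$

**Proof.** Normalize so that $z=0$, $r=1$ and $u(0)=0$. Put $w=u-A$ and suppose $\|w\|_B<\gamma$. Below, $C$ denotes constants depending only on $\ell$ and $m$.

Since $|\nabla u_i|\le1=|a_i|$, we have $|\nabla w_i|^2\le-2\langle\nabla w_i,a_i\rangle$ almost everywhere. The divergence theorem gives $\int_B|\nabla w_i|^2\le C\gamma$.

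Let $G=\sum_i|\nabla w_i|^{\ell+1}$ on $B$ and $G=0$ elsewhere. As $|\nabla w_i|\le2$, we have $\int G\le C\gamma$. By the Hardy–Littlewood inequality, the maximal function of $G$ exceeds $\sqrt\gamma$ on a set of measure at most $C\sqrt\gamma$. For small $\gamma$, some $y$ with $|y|<\theta$ lies outside this set. Morrey's inequality with exponent $\ell+1$ on the ball $y+|v|B$ gives
$$\|w(y+v)-w(y)\|\le C\gamma^{1/(2\ell+2)}|v|\qquad(|v|\le1/2).$$
Taking $\gamma$ small proves the lemma. □

A *transition* is a triple $(A,h,A')$ in which $A,A'\in\mathcal U$, $h\in\mathcal L_m$, $h(0)=0$, and $h$ is differentiable at $0$ with Jacobian $A'$. Its *size* is $\sup_{v\ne0}\|h(v)-Av\|/|v|$.

**Lemma 4.** *Fix a countable set of transitions. A typical $f\in\mathcal L_m$ has the following property. Let $(A_k,h_k,A_{k+1})$, $k\ge0$, be transitions from this set, with sizes $\beta_k$. Let $(\theta_k)$ be a nonincreasing sequence of rationals in $(0,1/24)$, and let $U\ne\emptyset$ be open. Then there are $x\in U$ and numbers $r_0>s_0>r_1>s_1>\cdots$ tending to $0$ such that, for every $k$,*
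$$\|f(y)-f(x)-A_k(y-x)\|\le(2\beta_k+16\theta_k)|y-x|\quad\text{if }\ \frac{r_{k+1}}3\le|y-x|\le\frac{r_k}3,\tag{4}$$
$$\|f_{x,s_k}-h_k\|_B\le5\theta_k.\tag{5}$$

**Proof.** We first describe how to insert $h\in\mathcal L_m$, with $h(0)=0$, into $u\in\mathcal L_m$ at a point $y$. For $\alpha,s>0$, let $\chi(v)$ be the truncation of $1-\alpha\log(|v|/s)$ to $[0,1]$. Set
$$\tilde u(y+v)=u(y)+\frac{(1-\chi(v))(u(y+v)-u(y))+\chi(v)\,s\,h(v/s)}{1+2\alpha}.\tag{6}$$
Since $|\nabla\chi(v)|\le\alpha/|v|$, the components of the numerator are $(1+2\alpha)$-Lipschitz. So $\tilde u\in\mathcal L_m$. Moreover, $\tilde u_{y,s}=h/(1+2\alpha)$ on $B$, and $\tilde u\to u$ when $\alpha\to0$ and $se^{1/\alpha}\to0$.

Apply this with a linear $h$. It shows that a typical $f$ has the following starting property. For every matrix $A$ occurring in our transitions, every rational $\theta\in(0,1/24)$ and every open $U\ne\emptyset$, there is a rational pair $(z,r)$ with $z+rB\subset U$ and
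$$\|f_{z,r}-A\|_B<\gamma(\theta).\tag{7}$$

Next fix a transition $(A,h,A')$ of size $\beta$, rationals $\theta,\theta'\in(0,1/24)$, and a rational pair $(z,r)$. Consider the maps $f$ for which there are a rational pair $(z',r')$ and a number $s$ with
$$\begin{gathered}|z'-z|<\theta r,\qquad 0<r'<s<\theta r,\\ \|f_{z',s}-h\|_B<\theta,\qquad\|f_{z',r'}-A'\|_B<\gamma(\theta'),\\ \|f(z'+v)-f(z')-Av\|<(\beta+2\theta)|v|\quad(r'/4\le|v|\le r/2).\end{gathered}\tag{8}$$
These maps form an open set. We claim that they are dense in the open set defined by (7).

Let $u$ satisfy (7), and take $y$ from Lemma 3. Form (6) with $2\alpha<\min(\theta,\gamma(\theta'))$, where $\alpha$ and then $s$ are as small as we wish. For $|v|\le r/2$, the numerator in (6) has norm at most $|v|$ and lies within $\max(\theta,\beta)|v|$ of $Av$. Hence $\tilde u$ satisfies the inequalities (8) with $z'=y$ and a small rational $r'$. They persist when $y$ is moved to a nearby rational point. This proves the claim.

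There are only countably many choices of the data. So for a typical $f$, (7) always implies (8).

For such an $f$, begin with $(z_0,r_0)$ given by the starting property for $A_0$, $\theta_0$ and $U$. Iterate (8) with $\theta=\theta_k$ and $\theta'=\theta_{k+1}$ to obtain $(z_{k+1},r_{k+1})$ and $s_k$. Then $z_k\to x\in U$ and $|x-z_k|\le2\theta_kr_k$.

For $y$ as in (4), the vector $v=y-z_{k+1}$ satisfies $r_{k+1}/4\le|v|\le r_k/2$. Also $|x-z_{k+1}|\le6\theta_k|y-x|$. The left side of (4) is therefore at most
$$(\beta_k+2\theta_k)|v|+2|x-z_{k+1}|\le(2\beta_k+16\theta_k)|y-x|.$$
Finally, $\|f_{x,s_k}-f_{z_{k+1},s_k}\|_B\le2|x-z_{k+1}|/s_k\le4\theta_k$, which gives (5). □

**Theorem 3.** *Let $m\ge\ell+1$.*

(i) *For a typical $f\in\mathcal L_m$, every $A\in\mathcal U$ with $0\in\operatorname{co}\{a_i\}$ is the Jacobian of $f$ on a dense subset of $\mathbb R^\ell$ consisting of strict points of $E(f)$.*

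(ii) *Fix $A\in\mathcal U$ with $\kappa(A)>0$, and fix $\varepsilon>0$. A typical $f\in\mathcal L_m$ has a dense set of strict points $x\in E(f)$ at which, for every $i$, the ball $a_i+\varepsilon B$ is an admissible convexificator of $f_i$, while $\partial^\diamond f_i(x)=B$.*

**Proof.** (i) Let $\mathcal U_0$ be a countable dense subset of $\mathcal U$. Apply Lemma 4 to the linear transitions $(A',A'',A'')$ with $A',A''\in\mathcal U_0$. The resulting typical set does not depend on $A$.

Given $A$, write $\sum_i\lambda_ia_i=0$ with $\lambda\geqq0$ and $\sum_i\lambda_i=1$. Choose $c_1,\dots,c_m$ that affinely span $\mathbb R^\ell$. The points $a_i+\tau c_i$ also affinely span for all small $\tau>0$, since a suitable determinant is a nonzero polynomial in $\tau$.

Subtract from these points their mean with the positive weights $(1-\tau)\lambda_i+\tau/m$, and normalize the resulting vectors. This gives a continuous path $A(\tau)\in\mathcal U$ with $\kappa(A(\tau))>0$ and $A(\tau)\to A$ as $\tau\downarrow0$.

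Subdivide the path finely and move the subdivision points slightly into $\mathcal U_0$. We obtain $A_k\in\mathcal U_0$ with $A_k\to A$ and
$$\beta_k=\|A_{k+1}-A_k\|_B<\kappa(A_k)/4.$$
Choose rationals $\theta_k\downarrow0$ with $\theta_k<\kappa(A_k)/32$. The coefficient in (4) is less than $\kappa(A_k)$, so $x$ is a strict point of $E(f)$. The coefficient also tends to $0$, so $f$ is differentiable at $x$ with Jacobian $A$.

(ii) Fix $v_0$ with $|v_0|=1/2$, and put $d_i(v)=|v-v_0|-\langle a_i,v-v_0\rangle\ge0$. For small $\delta>0$ define
$$h_i(v)=\langle a_i,v\rangle+\min(\delta,d_i(v))-\min(\delta,d_i(0)).$$
This is the minimum of two $1$-Lipschitz functions. Near $v_0$ it equals $|v-v_0|$ plus a constant.

For each $i$, either $d_i(0)>0$ or $d_i(v)=o(|v|)$ as $v\to0$. Consequently $(A,h,A)$ is a transition for small $\delta$, and its size $\beta$ tends to $0$ with $\delta$. Fix $\delta$ and rationals $\theta_k\downarrow0$ in $(0,1/24)$ so that $2\beta+16\theta_0<\min(\varepsilon,\kappa(A))$.

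Apply Lemma 4, repeating this one transition. By (4), $x$ is a strict point of $E(f)$, and $f_i^+(x;v)\le\langle a_i,v\rangle+\varepsilon|v|$. By (5), the support function of $\partial^\diamond f_i(x)$ at a small vector $v$ is at least $h_i(v_0+v)-h_i(v_0)=|v|$. Hence $\partial^\diamond f_i(x)=B$. □

For $m\le\ell+1$, the bounds and the constructions match.

**Corollary 1.** *Let $m\le\ell+1$. For a typical $f\in\mathcal L_m$, nonempty compact sets $C_1,\dots,C_m$ are admissible convexificators of $f_1,\dots,f_m$ at some common point of $E(f)$ if and only if*

- *for $m\le\ell$: $\operatorname{co}C_i\supset B$ for all $i$;*
- *for $m=\ell+1$: there are unit vectors $a_i\in\operatorname{co}C_i$ with $0\in\operatorname{co}\{a_1,\dots,a_m\}$.*

**Proof.** The first case follows from Theorem 1 and $E(f)\ne\emptyset$. In the second case, Theorem 2 gives necessity, because $I'=I$. Theorem 3(i) gives sufficiency. □

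For $m\ge\ell+2$, Theorems 2 and 3 give a necessary condition and a sufficient condition. We do not claim a full description in that range.

## 4. Strong Kuhn–Tucker conditions

Throughout this section $Q$ is a fixed convex set with nonempty interior, and $(f,g)\in\mathcal L_{m+n}$. Put
$$\Omega=\{x\in\operatorname{int}Q:\ g(x)<0\}.$$

**Lemma 5.** *For a typical $(f,g)$, the set of solutions of (P) is $E(f)\cap\Omega$, and $\Omega\ne\emptyset$ if (P) is feasible.*

**Proof.** Write $u=(f,g)$. For each $k\ge1$ and each constraint index $j$, consider the following conditions.

(a) Every $x\in kB\cap\operatorname{bd}Q$ admits $y\in\operatorname{int}Q$ with $|y-x|<1/k$ and $u(y)<u(x)$.

(b) Every $x\in kB$ with $g_j(x)=0$ admits $y$ with $|y-x|<1/k$ and $u(y)<u(x)$.

If all of them hold, every feasible point outside $\Omega$ is strictly dominated by arbitrarily close points of $\Omega$. This gives the lemma. Each condition is open by compactness, so we only need density.

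For (a), take $\delta<1/k$ and a nonempty compact convex set $C\subset\operatorname{int}Q$ with $\operatorname{dist}(\cdot,C)<\delta$ on $kB\cap\operatorname{cl}Q$. Let $\Pi$ move each $x$ towards its projection on $C$ by the distance $\min(\delta,\operatorname{dist}(x,C))$. This is the proximal map of $\delta\operatorname{dist}(\cdot,C)$, so it is $1$-Lipschitz. The map
$$(1-\delta)\,u\circ\Pi+\delta\operatorname{dist}(\cdot,C)\mathbf 1$$
belongs to $\mathcal L_{m+n}$ and satisfies (a) with $y=\Pi x$. It tends to $u$ as $\delta\to0$.

For (b), we may assume that $u$ is smooth with $(1-2\eta)$-Lipschitz components for some $\eta>0$. By Sard's theorem, we may also assume that $0$ is a regular value of $g_j$. Put $Z=kB\cap\{g_j=0\}$. Choose a smooth cutoff $0\le\chi\le1$, compactly supported in $\{\nabla g_j\ne0\}$ and equal to $1$ on $Z$. Set
$$\tau=\delta\tanh(g_j/\delta),\qquad\Pi(x)=x-\tau(x)\chi(x)\frac{\nabla g_j(x)}{|\nabla g_j(x)|^2}.$$
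Up to an error $O(\delta)$, the derivative $\Pi'(x)$ is the identity minus a multiple, between $0$ and $1$, of an orthogonal projection. So $\Pi$ is $(1+O(\delta))$-Lipschitz. On $Z$ we have $\Pi'(x)\nabla g_j(x)=0$.

Keep $g_j$, and replace every other component $u_i$ by $u_i\circ\Pi+\eta\tau$. For small $\delta$, the new map is in $\mathcal L_{m+n}$ and is uniformly close to $u$. At each $x\in Z$, all its components have negative derivative in the direction $-\nabla g_j(x)$. Thus (b) holds. □

We can now describe the scope of Theorem A for typical data.

**Theorem 4.** *Let $m\ge2$. For a typical $(f,g)\in\mathcal L_{m+n}$, if (P) is feasible, then the following hold.*

(i) *There is a solution at which (CQ1) holds for some admissible convexificators if and only if $m=\ell+1$. In that case there is such a solution at which (CQ1) fails for the Clarke, Michel–Penot and Mordukhovich subdifferentials.*

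(ii) *If (CQ1) holds at a solution $x$ for one admissible choice, then a single $\lambda>0$, with $\mu=0$, satisfies (1) for every admissible choice. Whenever the chosen sets $\partial^*f_i(x)$ lie in $B$, it also satisfies*
$$0\in\sum_i\lambda_i\,\partial^*f_i(x).$$

(iii) *Condition (1) can be met with $\lambda>0$ at every solution and for every admissible choice if and only if $m\le\ell$ or $\ell=1$. If $m\le\ell$, every $\lambda>0$ works.*

**Proof.** By Lemma 5, the solutions are the points of $E(f)$ in the nonempty open set $\Omega$. At these points no constraint is active and $N(Q,x)=\{0\}$.

(i) If $m\le\ell$, Theorem 1 puts $0$ in every $\operatorname{co}\partial^*f_k(x)$. Since $m\ge2$, (CQ1) fails.

If $m\ge\ell+2$, take the vectors of Theorem 2. By Carathéodory's theorem, $0$ is a convex combination of at most $\ell+1$ of them. Then (CQ1) fails for any index $i$ that is not used.

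If $m=\ell+1$, let the $a_i$ be the vertices of a regular simplex inscribed in the unit sphere. Then $\langle a_i,a_k\rangle=-1/\ell$ for $i\ne k$. Apply Theorem 3(ii) with $\varepsilon<1/\ell$ to obtain a point of $\Omega$. The convexificators $a_k+\varepsilon B$ satisfy (CQ1), with $v=a_i$ for the index $i$. Each of the three subdifferentials has convex hull $B$, so it violates (CQ1).

(ii) By the proof of (i), $m=\ell+1$. Theorem 2 gives unit vectors $a_i$, $i\in I$, and a nonzero $\lambda\geqq0$ with $\sum_i\lambda_ia_i=0$. Each $a_i$ lies in the convex hull of every admissible convexificator of $f_i$.

If $\lambda_i=0$, pairing this equation with the vector supplied by (CQ1) for the index $i$ gives $0<0$. Hence $\lambda>0$, and (1) holds for every admissible choice. If $\partial^*f_i(x)\subset B$, then $a_i\in\partial^*f_i(x)$, because $a_i$ is an extreme point of $B$.

(iii) For $m\le\ell$, this follows from Theorem 1.

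For $\ell=1$, Theorem 2 gives indices $i\ne k$ with $1\in\operatorname{co}\partial^*f_i(x)$ and $-1\in\operatorname{co}\partial^*f_k(x)$. Give the other objectives weight $1$ and choose any elements of their convexificators. Positive weights $\lambda_i,\lambda_k$ can then be chosen to cancel the sum.

In the remaining case, $m\ge\ell+1\ge3$. Theorem 3(i) provides a solution at which the gradients are $e_1,-e_1,e_2,\dots,e_2$. For these one-point convexificators, (1) forces $\lambda_3=\dots=\lambda_m=0$. □

Part (ii) shows that the need for convex hulls in [7, Example 1], whose convexificators lie in $B$, does not arise for typical data.

One might try to evade Theorem 1 by admitting all upper convexificators. Example 2 of [7] warns against this, but its objective is not Lipschitz and its set $Q$ is not convex. For several objectives, the failure occurs under the standing assumptions, and it is typical.

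**Proposition 2.** *Let $m\ge2$. A typical $f\in\mathcal L_m$ has a dense set of local minimizers $x$ of $\sum_if_i$ at which*
$$f_i^-(x;v)=-|v|\qquad\text{for all }i\text{ and }v.$$
*Consequently, for a typical $(f,g)$ with (P) feasible, Theorem A becomes false if bounded upper convexificators replace admissible ones.*

**Proof.** Fix a closed ball $K$, an index $i$ and $k\ge1$. Consider the maps $f$ such that every minimizer $x$ of $\sum_jf_j$ on $K$ lies in $\operatorname{int}K$ and admits $t<1/k$ with
$$(f_i)_{x,t}(v)<-|v|+1/k\qquad(v\in B).$$
By compactness they form an open set. We show that it is dense.

Let $u\in\mathcal L_m$, and let $z$ minimize $\sum_ju_j$ on $K$. Compose $u$ with the $1$-Lipschitz map that moves each $y$ towards $z$ by $\min(\delta,|y-z|)$. This changes $u$ by at most $\delta$ and makes it constant on $z+\delta B$. The point $z$ still minimizes the sum on $K$.

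Choose a ball $p+2tB\subset(z+\delta B)\cap\operatorname{int}K$ with $t<1/k$. Add $t\,b_j(|y-p|/t)$ to the $j$th component, where
$$b_j(s)=\min(s-2,0)\quad(j\ne i),\qquad b_i(s)=-\Big(1-\frac1{2k}\Big)\max\big(0,\min(s,2-s)\big).$$
The components remain $1$-Lipschitz. Since $m\ge2$, the sum $\sum_jb_j$ increases strictly on $[0,2]$, and it vanishes afterwards. Hence $p$ is the only minimizer on $K$, and the required inequality holds there.

Intersecting over rational balls $K$ and all $i,k$ proves the first assertion. For the second, take such a point in $\Omega$. It is a solution, and $\{e_1\}$ is an upper convexificator of every $f_i$ there. This choice satisfies (CQ1) with $v=-e_1$, but (1) is impossible with $\lambda>0$. □

Table 1 collects the conclusions.

| | $2\le m\le\ell$ | $m=\ell+1$ | $m\ge\ell+2$ |
|---|---|---|---|
| Admissible convexificators of the objectives improve on $\partial_C$ at some solution | no | yes | yes |
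| (CQ1) can be met at some solution | no | yes | no |
| (1) holds at all solutions for all admissible choices | yes, for every $\lambda>0$ | exactly when $\ell=1$ | exactly when $\ell=1$ |
| Theorem A survives without semi-regularity | no | no | no |

**Table 1.** Typical feasible problems with $1$-Lipschitz data and $\operatorname{int}Q\ne\emptyset$.
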